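# THE SAMPLE COMPLEXITY OF APPROXIMATE CONDORCET WINNER IDENTIFICATION FOR EVERY GAP PROFILE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many noisy comparisons are needed to find, among $K$ arms, one that loses to no other by $\varepsilon$ or more. No transitivity is assumed. Suppose such an arm has gaps at least $\Delta_1\le\dots\le\Delta_{K-1}\le\frac14$. For $K\ge6$ and $\delta\le\min(e^{-8},1/K)$, the minimax budget at confidence $1-\delta$ is, up to absolute constants,
$$\ln\frac1\delta\ \sum_k\frac1{\max(\Delta_k,\rho)^2},\qquad \rho=\min\Big\{\Delta_1+\varepsilon,\ \sqrt{\ln(1/\delta)/V}\Big\},$$
where $V$ is $\sum_k(\Delta_k+\varepsilon)^{-2}$ times an explicit entropy factor. We also give an algorithm that needs neither the gaps nor a slack parameter. Its guarantee is never worse in order than the best previous one, and can be smaller by a factor $K/\ln K$. Apart from an iterated logarithm, it is within a factor $\ln(2+N)$ of the minimax budget, where $N$ counts near-tied arms. We prove that this factor is necessary.

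## 1 INTRODUCTION

Rankers and language models are often evaluated through noisy pairwise votes. In the *dueling bandit* model of such feedback (Yue et al., 2012), a learner repeatedly chooses two of $K$ arms, and arm $i$ defeats arm $j$ with an unknown probability $P(i,j)=1-P(j,i)$. A *Condorcet winner* defeats every opponent with probability above $\frac12$. A single narrow loss destroys this property, so it is natural to relax it. Call $w$ an *$\varepsilon$-Condorcet winner* ($\varepsilon$-CW) if $P(w,j)>\frac12-\varepsilon$ for all $j\ne w$.

**Objective.** We want to return an $\varepsilon$-CW, with probability $1-\delta$, within the smallest possible number of comparisons. We measure this cost through the *profile* of an $\varepsilon$-CW $w$, the sorted list $\Delta_1\le\dots\le\Delta_{K-1}$ of its gaps $P(w,j)-\frac12$. Write
$$\gamma:=\Delta_1+\varepsilon,\qquad H:=\sum_k(\Delta_k+\varepsilon)^{-2},\qquad N_w(x):=|\{j\ne w:\ P(w,j)-\tfrac12\le x\}|.$$

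**What is known.** An exact Condorcet winner can be found with $\sum_k\Delta_k^{-2}\ln\frac1\delta$ comparisons, up to logarithms (Maiti et al., 2024). Comparisons among the other arms sometimes reduce this cost (Karnin, 2016; Saad et al., 2026). The approximate problem can require $\Omega(K^2)$ comparisons (Falahatgar et al., 2018). Maximin identification algorithms apply to it (Garivier et al., 2016; Li et al., 2026), but they sample every entry of the matrix. Without noise, a tournament champion with $\ell$ losses takes $\Theta(\ell K)$ queries to find (Beretta et al., 2021).

The closest result is Theorem 4.3 of Anonymous (2027), whose $(\varepsilon,\varepsilon')$ are our $(\varepsilon_0,\varepsilon)$. Given a *known* slack $\varepsilon_0<\varepsilon$ such that an $\varepsilon_0$-CW exists, their algorithm uses
$$O\Big(\big(1+N_w(\max\{\varepsilon,4\varepsilon_0\})\big)\,H\,\Big(\ln\frac K\delta+\ln\ln\frac{24}{\varepsilon-\varepsilon_0}\Big)\Big)\tag{1}$$
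comparisons, where $N_w$ and $H$ are each minimised over the $\varepsilon_0$-CWs. They show that (1) is tight up to logarithms for an isolated winner, and on one family with constant $\varepsilon$. They ask whether $N$ can be replaced by $\varepsilon^2N$, and whether the slack has to be known.

**Contributions.** We replace (1) by a tight bound and answer both questions.

- **The minimax budget** (Sec. 4). For every profile with gaps at most $\frac14$, we prove upper and lower bounds that match up to absolute constants when $\delta\le\min(e^{-8},1/K)$. They imply that $N$ cannot be replaced by $\varepsilon^2N$.
- **An algorithm without a slack parameter** (Thm. 4.2). Its bound is always at most of order (1), and can be smaller by a factor $K/\ln K$. When $\varepsilon\ge2\varepsilon_0$, the number of near-ties no longer multiplies $\ln\frac K\delta$.
- **The price of adaptation** (Sec. 5). Not knowing the profile costs a factor $\Theta(\ln N)$ in the worst case.

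The upper bounds rest on a procedure that selects a winner from a shortlist (Sec. 3). Complete proofs are in the appendix.

## 2 SETTING AND ELEMENTARY TOOLS

**Setting.** Throughout, $K\ge2$, $\varepsilon\in(0,\frac14]$ and $\delta\in(0,e^{-8}]$. The letters $c,C$ denote positive absolute constants. Comparisons are independent. The *gap* of a pair is $\Delta(i,j):=P(i,j)-\frac12$ and its *margin* is $g(i,j):=\Delta(i,j)+\varepsilon$. Thus an arm is an $\varepsilon$-CW exactly when all its margins are positive. Empirical gaps and margins are defined in the same way from win frequencies.

A *profile* $\boldsymbol\Delta$ is a non-decreasing vector in $(-\varepsilon,\frac12]^{K-1}$. An arm *dominates* $\boldsymbol\Delta$ if its $k$-th smallest gap is at least $\Delta_k$ for every $k$. An algorithm *solves $\boldsymbol\Delta$ within $T$* if, on every matrix with an arm dominating $\boldsymbol\Delta$, with probability at least $1-\delta$ it returns an $\varepsilon$-CW after at most $T$ comparisons. It is *sound* if, on every matrix, the probability that it returns an arm that is not an $\varepsilon$-CW is at most $\delta$. A sound algorithm may abstain.

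### 2.1 THE COMPLEXITY OF A PROFILE

Let $g_k:=\Delta_k+\varepsilon$, so that $\gamma=g_1$ and $H=\sum_kg_k^{-2}$. For $i\ge0$, let $G_i:=\{k:2^{-i-1}<g_k\le2^{-i}\}$ and $H_i:=\sum_{k\in G_i}g_k^{-2}$. Define
$$V:=\sum_{i:H_i>0}H_i\ln\frac{eH}{H_i}.$$
Then $V/H-1$ is the *gap entropy* of Chen & Li (2016), applied to the margins. It is always small. If $1\in G_{i_1}$, then $H_{i_1-d}/H\le K4^{1-d}$, so $d$ has mean $O(\ln K)$ under these weights. A law on $\mathbb N$ with mean $\mu$ has entropy at most $1+\ln(1+\mu)$. Hence $V\le CH\ln\ln(3K)$.

For $\lambda>0$, set
$$\rho:=\min\Big\{\gamma,\sqrt{\lambda/V}\Big\},\qquad \kappa_k(\lambda):=\frac{\lambda}{\max(\Delta_k,\rho)^2},\qquad \mathcal T(\lambda):=\sum_{k=1}^{K-1}\kappa_k(\lambda).\tag{2}$$
The terms $\kappa_k$ are non-increasing in $k$. The function $\mathcal T$ is non-decreasing, and $\mathcal T(a\lambda)\le a\mathcal T(\lambda)$ for $a\ge1$. Since fewer than $K$ groups are non-empty and $g_k\ge\max(\Delta_k,\gamma)$,
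$$\gamma^{-2}\le H\le V\le H(1+\ln K),\qquad \lambda H\le\mathcal T(\lambda).\tag{3}$$

### 2.2 THREE STANDARD INEQUALITIES

Let $\hat p_t$ be the mean of $t$ i.i.d. Bernoulli$(p)$ variables. Hoeffding's lemma and Ville's inequality, applied to $\exp(4xt(\hat p_t-p)-2x^2t)$, give for $m,x>0$
$$\mathbb P(\exists t\ge m:\ \hat p_t-p\ge x)\le e^{-2mx^2}.\tag{4}$$
The same holds for lower deviations.

Let $Z_j\ge0$ be independent with $\mathbb P(Z_j\ge t)\le e^{-t/z_j}$ for all $t>0$. Chernoff's method with parameter $1/(2\max_jz_j)$ gives
$$\mathbb P\Big(\sum_jZ_j>2\sum_jz_j+2\lambda\max_jz_j\Big)\le e^{-\lambda}.\tag{5}$$

Finally, let $P,P'$ have entries in $[\frac14,\frac34]$. Let $n_{ij}$ count the comparisons of $\{i,j\}$ up to a bounded stopping time, and let $E$ be an event determined by that time. Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. Lemma 1 of Kaufmann et al. (2016), with $\mathrm{kl}(p\|q)\le6(p-q)^2$ on this range, gives
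$$6\,\mathbb E_P\sum_{i<j}n_{ij}\big(P(i,j)-P'(i,j)\big)^2\ \ge\ \mathrm{kl}\big(\mathbb P_P(E)\,\|\,\mathbb P_{P'}(E)\big).\tag{6}$$
By convexity of $\mathrm{kl}$, this remains true when $P$, $P'$, the stopping time and $E$ depend on a common random variable drawn in advance. We use the bounds $\mathrm{kl}(p\|q)\ge p\ln\frac1q-\ln2$ and $\mathrm{kl}(p\|q)\ge p\ln\frac p{eq}$.

## 3 SELECTING A WINNER FROM A SHORTLIST

Suppose a list $\mathcal A$ of $n$ arms contains one that dominates $\boldsymbol\Delta$. Allowing each candidate a full certification at error level $e^{-\lambda}$ costs about $n\lambda H$, which is the origin of the product in (1). We show that $\lambda H$ need only be paid once.

**Algorithm 1: SELECT$(\mathcal A,b,\lambda)$**, for a budget $b$ and an integer $\lambda\ge1$.

Put $h=b/n$, $U=\min(n,\lambda)$, $s=\lambda/U$ and $x_r=2^{-r}$. Let $R\ge0$ be the largest integer with $M:=256\lambda4^R\le h$, and abstain if there is none. Treat the candidates $a\in\mathcal A$ one at a time, as follows. Abstain if all are dropped, or if more than $3000b$ comparisons would be needed.

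*Screening.* Let $B_0=[K]\setminus\{a\}$. For $r=0,\dots,R$:

1. Set $y_r=4^r(|B_r|+2^{R-r}U)$, $\ell_r=\max\{0,\ln(h/y_r)\}$ and $m_r=\lceil16\cdot4^r(s+\ell_r)\rceil$. Drop $a$ if $\sum_{r'\le r}y_{r'}(s+\ell_{r'})>h$.
2. Make $m_r$ fresh comparisons of $a$ with each $j\in B_r$. Form $B_{r+1}$ by removing the opponents with empirical margin at least $x_r$.
3. If $r=R$, extend the sample of each remaining opponent until its empirical margin reaches $x_R$, and then remove it. Drop $a$ if this would take more than $h$ extra comparisons in total.

*Confirmation.* If $a$ has not been dropped, it *passes*. Open a fresh *main stream* of comparisons against each $j\ne a$. Call $j$ *$u$-cleared* if, for some $r\le R$, a prefix of this stream of length at least $16um_r$ has empirical margin at least $x_r/4$. For $u=1,\dots,U$, and for each opponent $j$ not yet retired:

4. Extend the main stream until $j$ is $u$-cleared or the stream has length $M$.
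5. If $j$ is not $u$-cleared, *audit* it with $M$ fresh comparisons. Drop $a$ if their empirical margin is below $x_R/16$. Otherwise retire $j$.

Return $a$ if it completes level $U$.

**Theorem 3.1 (Selection).** *On any matrix, SELECT makes at most $3000b$ comparisons. With probability at least $1-5K^2e^{-\lambda}$:*

*(i) any arm it returns is an $\varepsilon$-CW;*

*(ii) it does return an arm if some member of $\mathcal A$ dominates $\boldsymbol\Delta$ and*
$$b\ \ge\ S(n):=2^{14}\big(\lambda H+n(V+\lambda/\gamma^2)\big).$$

**Proof sketch** (details in App. A). The dominating arm passes the screening. Conversely, passing shows that a row is inexpensive. Each confirmation level then costs $O(h)$, except on entries with very small margins, and all passing rows together have $O(n)$ such entries. A candidate dropped after level $u$ had a bad entry that was $u$-cleared, which has probability $e^{-\Omega(us)}$. So the dropped candidates use $O(n)$ levels in total.

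**Discussion.** The delicate case is a row that is barely valid, since it could pass many levels and fail only at the end. The separated thresholds $x_R$, $x_R/4$ and $x_R/16$ make this unlikely. Choosing error allowances in proportion to the observed work $y_r$ is an idea from best-arm identification (Chen et al., 2017; Aronow et al., 2026).

## 4 OPTIMAL IDENTIFICATION OF AN APPROXIMATE WINNER

### 4.1 ALGORITHMS AND UPPER BOUNDS

A *match* of length $m$ for an arm $a\in\mathcal A$ consists of $m$ fresh comparisons with one uniformly random opponent in $\mathcal A\setminus\{a\}$.

**Algorithm 2: CASCADE$(\mathcal A,(b_i),\lambda)$.** Let $n_0=|\mathcal A|$ and $n_{i+1}=\lfloor2n_i/3\rfloor$. Let $J$ be the first index with $n_J<8$. For $i=0,\dots,J$:

1. Run SELECT$(\mathcal A,b_i,\lambda)$. If it returns an arm, return that arm.
2. If $i<J$, let $m$ be the largest positive odd integer with $200\lambda n_im\le b_i$. Each arm plays $200\lambda$ matches of length $m$, decided by majority. Keep the $n_{i+1}$ arms that win most often. If no such $m$ exists, keep any $n_{i+1}$ arms.

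Step 2 follows the fixed-fraction eliminations of Karnin et al. (2013) and Saad et al. (2026). It does not certify that a discarded arm is invalid, which lets it use gaps far below $\varepsilon$.

**Theorem 4.1 (Known profile).** *For every profile $\boldsymbol\Delta$, there is a choice of $(b_i)$ and $\lambda$ for which CASCADE on $[K]$ is sound and solves $\boldsymbol\Delta$ within $C\,\mathcal T(\ln\frac K\delta)$.*

When the profile is unknown, we first shorten the list and then double the budget. Let $\lambda_t:=\lceil\ln(40K^3t^2/\delta)\rceil$.

**Algorithm 3: DUELCASCADE$(\varepsilon,\delta)$.** Run two threads, with $\theta=\varepsilon/2$ and $\theta=\varepsilon$. Alternate their comparisons and return the first answer. Each thread has two stages.

*Stage 1: pruning.* Start with $\mathcal A=[K]$ and with the number $x\in[\frac14,\frac12)$ of the form $2^i\theta$. While $|\mathcal A|\ge2$ and $x\ge\theta$, perform phase $t=1,2,\dots$:

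1. Each arm plays $200\lambda_t$ matches of length $\lceil32/x^2\rceil$. A match is a success if the empirical gap is at least $7x/4$. An arm with the most successes is the pivot.
2. Compare the pivot $\lceil8\lambda_t/x^2\rceil$ times with every other arm of $\mathcal A$. Eliminate those against which its empirical gap is at least $5x/4$.
3. If less than a third of $\mathcal A$ was eliminated, halve $x$.

*Stage 2: doubling.* For $t=1,2,\dots$, run CASCADE on the output of Stage 1, with $\lambda=\lambda_t$, $b_0=2^t$ and $b_i=2^t/J$ for $1\le i\le J$.

Stage 1 is a variant of the recentred elimination of Anonymous (2027), and its pivot rule goes back to Maiti et al. (2024). The improvement comes from Stage 2.

**Theorem 4.2 (Unknown profile and slack).** *DUELCASCADE is sound. Let $\theta\in\{\varepsilon/2,\varepsilon\}$, let $w$ be a $\theta$-CW with profile $\boldsymbol\Delta$, and put*
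$$N:=\min\{N_v(2\theta):\ v\text{ is a }\theta\text{-CW}\},\qquad\Lambda:=\ln\frac K\delta+\ln\ln\frac4\gamma.$$
*With probability at least $1-\delta$, the algorithm returns an $\varepsilon$-CW after at most*
$$C\,\min\Big\{\Lambda H+N\Big(V+\frac\Lambda{\gamma^2}\Big),\ \ \ln(2+N)\,\mathcal T(\Lambda)\Big\}\tag{7}$$
*comparisons.*

Both theorems are proved in App. B.

**Discussion.** The bound (7) improves on (1) in three ways.

*It is never larger in order, and needs no slack.* Take $\theta=\varepsilon/2$ if $\varepsilon_0\le\varepsilon/2$, and $\theta=\varepsilon$ otherwise. Every $\varepsilon_0$-CW is then a $\theta$-CW with $\gamma>\varepsilon-\varepsilon_0$, and $2\theta\le\max\{\varepsilon,4\varepsilon_0\}$. By (3), the first term of (7) is $O((1+N)H\Lambda)$.

*Near-ties and confidence separate.* If $\theta=\varepsilon/2$, then $N\le4\varepsilon^2H\le16\gamma^2H$. The cost is therefore $O\big(H(\Lambda+N\ln\ln(3K))\big)$, in place of $O(H\Lambda(1+N))$.

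*Near-ties can be much cheaper than ties.* Suppose the only $\varepsilon$-CW loses to one arm by $\varepsilon/4$ and beats all others by $\varepsilon/2$. Then (1) is at least of order $K^2\Lambda/\varepsilon^2$, whereas (7) is $O(K\ln K\cdot\Lambda/\varepsilon^2)$.

### 4.2 LOWER BOUND

**Theorem 4.3 (Lower bound for every profile).** *Let $K\ge6$, $\Delta_{K-1}\le\frac14$ and $L=\ln\frac1\delta$. If a sound algorithm solves $\boldsymbol\Delta$ within $T$, then $T\ge c\,\mathcal T(L)$. Without soundness, we still have $T\ge c\sum_{k\ge400}\kappa_k(L)$.*

**The instances and proof sketch** (details in App. C). As in Falahatgar et al. (2018) and Anonymous (2027), each false candidate has a single disqualifying entry. We follow the latter in dividing the arms into candidates and fillers. To fit an arbitrary profile, we place its even-ranked gaps between candidates and its odd-ranked gaps against fillers.

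An algorithm can dismiss candidate $i$ in two ways. It can confirm that $i$ loses to earlier candidates, at cost $L/\Delta_{2i}^2$ when $\Delta_{2i}>0$. Or it can locate and confirm the disqualifying entry, at cost $\max(V,L/\gamma^2)$. The cheaper option costs $\kappa_{2i}(L)$, and different candidates involve disjoint sets of pairs.

Theorems 4.1 and 4.3 give the characterisation.

**Corollary 4.4 (Minimax budget).** *Let $K\ge6$, $\Delta_{K-1}\le\frac14$ and $\delta\le\min(e^{-8},1/K)$. The least budget within which a sound algorithm solves $\boldsymbol\Delta$ is $\Theta(\mathcal T(\ln\frac1\delta))$, with absolute constants.*

**Comparison with earlier lower bounds.** If a profile has $N\ge800$ non-positive gaps, then $\kappa_k\ge H$ for $k\le N$. Any algorithm therefore needs $\Omega(NH)$ comparisons, however small $\varepsilon$ is. Applied to the all-zero profile, this rules out replacing $N$ by $\varepsilon^2N$ in (1).

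For the constant profile $\Delta_k=-\varepsilon_0$, we have $\mathcal T(\lambda)=(K-1)\max(\lambda,K-1)/\gamma^2$. Our two bounds then agree for all $\delta\le e^{-8}$. The worst-case budget at slack $\varepsilon_0$ is thus
$$\Theta\Big(\frac{K^2+K\ln(1/\delta)}{(\varepsilon-\varepsilon_0)^2}\Big).$$

## 5 UNKNOWN PROFILES: A LOGARITHMIC PRICE

The factor $\ln(2+N)$ separates Thm. 4.2 from the minimax budget. No single algorithm can avoid it.

**Proposition 5.1 (Adaptation).** *Let $N\ge2$, $K\ge N+3$, $\varepsilon<\frac18$ and $L=\ln\frac1\delta$. There are matrices $P_1,\dots,P_N$, each with a unique $\varepsilon$-CW $w$ satisfying $N_w(2\varepsilon)=N$, with the following property. Let $\mathcal T_i$ be the complexity of the winner's profile in $P_i$. If an algorithm returns the winner within $T$ comparisons with probability at least $1-\delta$ on every $P_i$, then*
$$T\ge c\,\ln N\,\max_i\mathcal T_i(L).$$

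In the proof (App. D), candidate $i$ requires a fraction $1/i$ of the minimax budget, and these fractions sum to order $\ln N$. The same mechanism underlies the fixed-budget lower bound of Carpentier & Locatelli (2016).

## 6 CONCLUSION

The minimax budget has the familiar form $\ln\frac1\delta\sum_k\max(\Delta_k,\rho)^{-2}$, but its resolution $\rho$ depends on the winner's whole row and on the confidence. Some questions remain. For $\delta>1/K$, Thms. 4.1 and 4.3 may differ by a factor of up to $\ln K$. We have not characterised the *expected* number of comparisons. Finally, our optimality is over matrices with a given profile, and a particular matrix may be easier, as Saad et al. (2026) show for exact winners.

## A PROOF OF THEOREM 3.1

If $R$ does not exist, the algorithm abstains and the hypothesis of (ii) fails, so assume it exists. Draw all comparisons in advance. Use an independent infinite stream for each candidate, opponent and purpose (a screening round, the main stream, or the audit). Whether a candidate passes is then defined even if the algorithm never reaches it.

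We analyse the algorithm without the cap $3000b$, and show that the cap is not reached. A screening costs at most $17\sum_ry_r(s+\ell_r)+h\le18h$. Since $s\ge1$, the rounds it executes satisfy
$$\sum_re^{-\ell_r}=\sum_ry_r/h\le1.\tag{8}$$

**Lemma A.1 (The winner passes).** *If $w$ dominates $\boldsymbol\Delta$ and $b\ge S(n)$, then $\gamma\ge2x_R$, and $w$ passes with probability at least $1-2e^{-\lambda}$.*

*Proof.* Since $nsH=\max(n,\lambda)H\le nV+\lambda H$, we have
$$h\ge2^{13}(V+sH+\lambda/\gamma^2).\tag{9}$$
The maximality of $R$ gives $1024\lambda4^R>h$, so $\gamma\ge2x_R$.

In a round $r<R$, an opponent with margin at least $2x_r$ remains with probability at most $e^{-32s}$, by (4). The conditional probability that at least $z=(|B_r|+2^{R-r}U)/8$ such opponents remain is at most $2^{|B_r|}e^{-32sz}\le e^{-4\lambda2^{R-r}}$. These probabilities sum to at most $e^{-\lambda}$. Outside these events, with $y_{-1}=0$, every round reached satisfies
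$$y_r\le\tfrac12y_{r-1}+v_r,\qquad v_r:=4^r|\{k:g_k<2^{2-r}\}|+2^{r-R}U4^R.$$
Because $|G_i|\le4^{-i}H_i$,
$$v_r\le\sum_{i\ge r-2}4^{r-i}H_i+2^{r-R}U4^R.$$

Let $\phi(y):=y\,(s+\max\{0,\ln(h/y)\})$, with $\phi(0)=0$. This function is non-decreasing. It is subadditive because $\phi(y)/y$ is non-increasing. Also $\phi(2^{-j}y)\le(1+j)2^{-j}\phi(y)$, so $\sum_{j\ge0}\phi(2^{-j}y)\le4\phi(y)$. Applying these facts to the last two displays gives
$$\sum_r\phi(y_r)\le4\sum_r\phi(v_r)\le256\sum_i\phi(H_i)+16\,\phi(U4^R).$$
The map $y\mapsto y\ln(h/y)$ increases on $(0,h/e]$. So (9) and $U4^R\le\lambda4^R\le h/256$ imply
$$\sum_i\phi(H_i)\le sH+V+H\ln\frac hH\le\frac{1+13\ln2}{2^{13}}\,h,\qquad\phi(U4^R)\le\frac{1+\ln256}{256}\,h.$$
Hence $\sum_r\phi(y_r)\le\frac34h$, and step 1 never drops $w$.

In round $R$, let $\sigma_j$ be the last time at which the empirical margin of $j$ is below $x_R$, or $0$ if there is none. It bounds the number of extra comparisons of $j$. All margins of $w$ are at least $2x_R$, so (4) gives $\mathbb P(\sigma_j\ge t)\le e^{-2tx_R^2}$. By (5), with probability at least $1-e^{-\lambda}$,
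$$\sum_{j\in B_R}\sigma_j\le4^R(|B_R|+\lambda)\le\tfrac34h+\tfrac1{256}h<h.\qquad\square$$

For a candidate $a$ and $0\le r\le R$, let $D_r=D_r(a):=\{j\ne a:g(a,j)<x_r/2\}$. Put $D_{-1}:=[K]\setminus\{a\}$.

**Lemma A.2 (Passing rows are inexpensive).** *Any candidate $a$ passes with probability at most $e^{-8s|D_R|}$. Moreover, with probability at least $1-e^{-\lambda}$, if $a$ passes then*
$$4^r|D_{r-1}|\le2y_r\quad\text{for all }0\le r\le R.\tag{10}$$

*Proof.* Fix $r\ge0$ and $F\subseteq D_r$. We claim that
$$\mathbb P(a\text{ passes and }F\cap B_{r+1}=\emptyset)\le e^{-8s|F|}.\tag{11}$$
Ignore the limit in step 3, which can only increase this probability. Condition on the past of an executed round $r'\le r$. By (4), the members of $F\cap B_{r'}$ are removed independently, each with probability at most $e^{-m_{r'}x_{r'}^2/2}\le e^{-8s}e^{-\ell_{r'}}$.

Let $Y_j=1$ once $j$ is removed. Before that, let $Y_j=e^{-8s}(1-\sum e^{-\ell_{r'}})$, with the sum over the rounds executed so far. By (8), each $Y_j$ is a non-negative supermartingale up to round $r$. Their updates are conditionally independent, so $\prod_{j\in F}Y_j$ is a supermartingale too. It starts at $e^{-8s|F|}$ and ends at $1$ on the event in (11). This proves (11), and $F=D_R$ gives the first assertion.

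Inequality (10) is trivial for $r=0$. If it fails at some $r\ge1$, then $d:=|D_{r-1}|>2^{R-r+1}U$, and more than half of $D_{r-1}$ lies outside $B_r$. By (11) and a union bound over subsets, the probability that this happens and $a$ passes is at most $2^de^{-4sd}\le e^{-6\lambda2^{R-r}}$. Summing over $r$ finishes the proof. $\square$

**Correctness.** By (4), with probability at least $1-2K^2e^{-2\lambda}$ every audit sample estimates its margin with error less than $x_R/16$. Work on this event. Call $j$ *fatal* for $a$ if its audit sample has empirical margin below $x_R/16$, whether or not the audit is performed. A fatal opponent has margin below $x_R/8$, and every opponent with non-positive margin is fatal.

Condition on all audit samples and screenings, and let $a$ be a passing candidate. By (4) and (8), a fatal opponent $j$ satisfies
$$\mathbb P(j\text{ is ever }u\text{-cleared})\le\sum_re^{-32um_r(x_r/8)^2}\le\sum_re^{-8u(s+\ell_r)}\le e^{-8us}.\tag{12}$$
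An arm that is not an $\varepsilon$-CW has a fatal opponent, and is returned only if that opponent is $U$-cleared. Since $Us=\lambda$, assertion (i) fails with additional probability at most $Ke^{-8\lambda}$.

Under the hypothesis of (ii), the dominating arm has no fatal opponent, since $\gamma\ge2x_R$. On the event of Lem. A.1, the uncapped algorithm therefore returns this arm or an earlier one.

**Cost of one confirmation.** Let $a$ pass and satisfy (10), and let $u_a$ be the last level it starts. Each opponent in $D_R$ costs at most $2M\le2h$.

Every other opponent $j$ belongs to $D_{r-1}\setminus D_r$ for exactly one $r$, and has margin at least $x_r/2$. Let $\sigma_j$ be the last time its main stream has empirical margin below $x_r/4$, or $0$ if there is none. The algorithm reads at most $16u_am_r+\sigma_j$ comparisons from this stream, and an audit at most doubles the cost. By (4), $\mathbb P(\sigma_j\ge t)\le e^{-t/(8\cdot4^r)}$.

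By (10) and step 1,
$$\sum_r|D_{r-1}|m_r\le34h,\qquad\sum_r8\cdot4^r|D_{r-1}|\le16h.$$
So (5) gives $\sum_j\sigma_j\le32h+16\lambda4^R\le33h$, except with probability $e^{-\lambda}$. The confirmation of $a$ then costs at most
$$h\,\big(1088u_a+66+2|D_R(a)|\big).\tag{13}$$

**Total cost.** Let $Z_a:=|D_R(a)|\,\mathbf 1\{a\text{ passes}\}$. If $a$ passes and has a fatal opponent, let $Z'_a$ be the number of levels $u\le U$ cleared by the main stream of its lowest-indexed fatal opponent. Otherwise let $Z'_a=0$.

The $Z_a$ are independent, and $\mathbb P(Z_a\ge t)\le e^{-8st}$ by Lem. A.2. Conditionally on the audits and screenings, the same holds for the $Z'_a$ by (12). So, by (5), except with probability $2e^{-\lambda}$,
$$\max\Big\{\sum_aZ_a,\ \sum_aZ'_a\Big\}\le\frac{2n+2\lambda}{8s}\le\frac n2.$$

A passing candidate with a fatal opponent has $u_a\le1+Z'_a$. A passing candidate without one is returned, so at most one of these is treated, and it has $u_a=U\le n$. Thus $\sum_au_a\le\frac52n$ over the confirmations performed. Adding the screenings to (13), the total cost is at most
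$$(18+2720+66+1)\,nh<3000b.$$
The failure probabilities sum to at most $(2K^2+3K+4)e^{-\lambda}\le5K^2e^{-\lambda}$. $\blacksquare$

## B PROOFS OF THEOREMS 4.1 AND 4.2

**Lemma B.1 (Cascade).** *Let $\lambda\ge\ln K$ be an integer. CASCADE makes at most $3001\sum_ib_i$ comparisons. There are numbers $b_i^*\ge0$, depending only on $(\varepsilon,\boldsymbol\Delta,\lambda,n_0)$ and satisfying $\sum_ib_i^*\le C\mathcal T(\lambda)$, such that the following hold with probability at least $1-6K^3e^{-\lambda}$:*

*(i) any arm returned is an $\varepsilon$-CW;*

*(ii) an arm is returned if some $w\in\mathcal A$ dominates $\boldsymbol\Delta$, and either $b_0\ge S(n_0)$ or $b_i\ge b_i^*$ for all $i$.*

*Proof.* The cost bound follows from the definition. At a given level, let $q_a$ be the probability that $a$ wins a match. Its empirical win rate is within $0.05$ of $q_a$, except with probability $2e^{-\lambda}$. There are at most $K$ levels. So, with the stated probability, all win rates are this accurate and the conclusions of Thm. 3.1 hold at every level. This gives (i), and (ii) when $b_0\ge S(n_0)$.

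For $i<J$, let $k_i:=\lfloor n_i/8\rfloor\ge n_i/16$. Suppose $w$ is alive at level $i$, with $\Delta_{k_i}>0$ and $b_i\ge600\lambda n_i/\Delta_{k_i}^2$. Then $m\ge2/\Delta_{k_i}^2$. At most $k_i-1\le(n_i-1)/8$ opponents of $w$ have gap below $\Delta_{k_i}$, so $q_w\ge\frac78(1-e^{-4})>0.85$. Every arm that scores at least as well as $w$ thus has $q_a\ge\frac34$. The $q_a$ average to $\frac12$, so there are at most $2n_i/3$ such arms, and $w$ is kept.

Let $i^*$ be the first index with $i=J$ or $\Delta_{k_i}\le\rho$. Define
$$b_i^*:=600\,n_i\kappa_{k_i}\ \ (i<i^*),\qquad b_{i^*}^*:=S(n_{i^*}),\qquad b_i^*:=0\ \ (i>i^*).$$
With at least these budgets, $w$ reaches level $i^*$ unless an arm is returned earlier, and SELECT returns an arm there.

It remains to bound the sum. We have $n_i\le3(n_i-n_{i+1})$, and $\lceil j/16\rceil\le k_i$ for $j\le n_i$. Hence
$$\sum_{i<i^*}n_i\kappa_{k_i}\le3\sum_{j\le n_0}\kappa_{\lceil j/16\rceil}\le48\,\mathcal T(\lambda).$$
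If $i^*<J$, then $\kappa_k=\lambda/\rho^2=\max(V,\lambda/\gamma^2)$ for all $k\le k_{i^*}$. Therefore $n_{i^*}(V+\lambda/\gamma^2)\le32\,\mathcal T(\lambda)$. If $i^*=J$, then $n_{i^*}<8$ and $V+\lambda/\gamma^2\le3\lambda H$. In both cases (3) gives $S(n_{i^*})\le C\mathcal T(\lambda)$. $\square$

**Proof of Theorem 4.1.** Apply Lem. B.1 with $\mathcal A=[K]$, $b_i=b_i^*$ and $\lambda=\lceil\ln(6K^3/\delta)\rceil$. $\blacksquare$

Call a phase of Stage 1 *accurate* if all success rates are within $0.05$ of their means and all gap estimates in step 2 have error less than $x/4$. By (4), phase $t$ is accurate except with probability $4Ke^{-\lambda_t}$.

**Lemma B.2 (Pruning).** *In the setting of Thm. 4.2, suppose all phases of thread $\theta$ are accurate. Then Stage 1 keeps $w$, ends with at most $\max(1,8N)$ arms, and costs at most $C\Lambda H$.*

*Proof.* Let $v$ be any $\theta$-CW. Every pivot has gap less than $\theta\le x$ against $v$, so $v$ is never eliminated.

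Suppose a phase starts with $|\mathcal A|-1\ge8N_v(2x)$. Then $v$ succeeds in a match with probability at least $\frac78(1-e^{-4})>0.85$. The pivot therefore succeeds with probability at least $\frac34$. Against an opponent with gap below $3x/2$, it succeeds with probability at most $e^{-4}$. So the pivot has gap at least $3x/2$ against at least $0.73(|\mathcal A|-1)\ge|\mathcal A|/3$ arms, and all of these are eliminated.

Consequently, $x$ is halved only when $|\mathcal A|\le8N_v(2x)$. At $x=\theta$ this gives the size bound.

It also shows that every phase at scale $x$ starts with at most $8N_w(4x)$ arms. At the first scale this holds because $N_w(4x)=K-1$. Now $x\ge\theta$ and $\Delta_k\le4x$ together imply $g_k\le6x$. Thus every scale visited has $x\ge\gamma/6$. There are then $O(\ln K+\ln(6/\gamma))$ phases, and $\lambda_t\le C\Lambda$ in all of them. At a fixed scale the list sizes decrease geometrically. The cost is therefore at most
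$$C\Lambda\sum_x\frac{N_w(4x)}{x^2}\le C\Lambda\sum_k\ \sum_{x\ge g_k/6}x^{-2}\le48\,C\Lambda H,$$
where $x$ ranges over the scales visited. $\square$

**Proof of Theorem 4.2.** Consider the event that, in both threads, all phases are accurate and the conclusions of Lem. B.1 hold for all calls. Its complement has probability at most
$$2\sum_{t\ge1}(4K+6K^3)e^{-\lambda_t}\le\delta.$$
This proves soundness.

On this event, consider thread $\theta$. By Lem. B.2, $n_0\le\max(1,8N)$, so $J+1\le C\ln(2+N)$. By Lem. B.1 and (3), call $t$ returns an arm as soon as $2^t\ge W(\lambda_t)$, where
$$W(\lambda):=C\min\{\lambda H+N(V+\lambda/\gamma^2),\ \ln(2+N)\,\mathcal T(\lambda)\}$$
and $C$ is large enough. Let $t^*$ be the first such $t$. Since $W(\lambda_t)=O(\lambda_tK^2/\gamma^2)$, we have $t^*=O(\ln\frac K{\gamma\delta})$, and so $\lambda_{t^*}=O(\Lambda)$.

The function $W$ is non-decreasing and satisfies $W(a\lambda)\le aW(\lambda)$ for $a\ge1$. Minimality of $t^*$ thus gives $2^{t^*}=O(W(\Lambda))$. Call $t$ costs at most $6002\cdot2^t$, so Stage 2 costs $O(W(\Lambda))$. Stage 1 costs $O(\Lambda H)$, which is also $O(W(\Lambda))$ by (3). The other thread at most doubles the total, up to one comparison. $\blacksquare$

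## C PROOF OF THEOREM 4.3

Let $m:=\lfloor K/2\rfloor\ge3$. In this appendix a *row* is a vector of $m$ margins in $[0,\varepsilon+\frac14]$. Sampling an entry with margin $g$ yields a Bernoulli$(\frac12-\varepsilon+g)$ variable. A row is *good* if its $j$-th smallest entry is at least $g_{2j-1}$ for all $j\le m$.

**Lemma C.1 (Detecting a zero).** *There is a distribution $Q$ on rows that contain a zero entry, with the following property. Suppose a test uses at most $t$ samples, accepts every good row with probability at least $0.99$, and accepts with probability at most $0.01$ under $Q$. Then $t\ge cV$.*

The proof adapts the argument of Chen et al. (2017) and Aronow et al. (2026), which compares ranges of sample counts under one reference law. Here we obtain that law by planting an entry in an i.i.d. row.

*Proof.* Let $\eta=10^{-3}$. Label the $m$ entries independently. Each label $k\in[K-1]$ has probability $\eta/m$ and gives margin $g_k$. With the remaining probability, the entry is unlabelled and has margin $\varepsilon+\frac14$.

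Choose a position $I$ uniformly and independently. Let $Q$ be the law obtained by overwriting entry $I$ with $0$, and $Q_k$ the law obtained by overwriting its label with $k$. We use the same symbols for the joint laws of $I$, the row and the run. Let $\nu$ be the number of samples taken from entry $I$, and put $\beta_k:=g_k^2\,\mathbb E_{Q_k}\nu$.

Run the test on the i.i.d. row before overwriting, and let $n_j$ count its samples of entry $j$. Conditioning on the label of each entry gives
$$t\ge\sum_{j=1}^m\sum_k\frac\eta m\,\mathbb E[n_j\mid j\text{ has label }k]=\eta\sum_k\beta_kg_k^{-2}.\tag{14}$$

If a row drawn from $Q_k$ is not good, then for some $q\ge1$ at least $q$ entries other than $I$ have labels at most $2q$. This has probability at most
$$\sum_{q\ge1}\binom mq\Big(\frac{2q\eta}m\Big)^q\le\sum_{q\ge1}(2e\eta)^q<0.01.$$
So the test accepts with probability at least $0.98$ under $Q_k$.

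Stop the test just before it would take more than $g_k^{-2}/100$ samples from $I$. By (6) and Pinsker's inequality, the stopped laws under $Q_k$ and $Q$ are within $\sqrt{0.03}<0.18$ in total variation. Therefore
$$Q_k(\nu\le g_k^{-2}/100)\le0.02+0.01+0.18<\tfrac14.$$
With Markov's inequality, this shows that the event
$$E_k:=\{g_k^{-2}/100<\nu\le4\beta_kg_k^{-2}\}$$
has $Q_k(E_k)\ge\frac12$. In particular $\beta_k>1/400$. Applying (6) to the complete run gives $6\beta_k\ge\frac12\ln\frac1{Q(E_k)}-\ln2$, that is,
$$Q(E_k)\ge\tfrac14e^{-12\beta_k}.\tag{15}$$

In each non-empty $G_i$, pick an index $k(i)$ minimising $\beta_k$. We have $g_{k(i)}^{-2}\in[4^i,4^{i+1})$, so those of these numbers that lie below any $X$ sum to at most $\frac73X$. Hence, whenever $\nu>0$,
$$\sum_i\frac{\mathbf 1\{E_{k(i)}\}}{\beta_{k(i)}}\le\frac4\nu\sum_{i:\ g_{k(i)}^{-2}<100\nu}g_{k(i)}^{-2}\le1000.$$
The left side vanishes when $\nu=0$. Take expectations under $Q$, and use (15) and $\beta\le e^\beta$. This yields $\sum_ie^{-13\beta_{k(i)}}\le4000$.

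Let $p_i:=H_i/H$ and $\bar\beta:=\sum_ip_i\beta_{k(i)}>1/400$. Jensen's inequality gives $\sum_ip_i\ln(e^{-13\beta_{k(i)}}/p_i)\le\ln4000$. Thus
$$V/H\le1+\ln4000+13\bar\beta\le4013\,\bar\beta.$$
By (14), $t\ge\eta H\bar\beta\ge\eta V/4013$. $\square$

**The base matrices.** Use $m$ fillers and candidates $0,\dots,n$, where $n=\lfloor(K-1)/2\rfloor$. Arrange the fillers in a directed cycle in which each beats the next by $\frac14$, and let all other pairs of fillers tie. Put $d_0=0$ and $d_i=\max(\Delta_{2i},0)$ for $i\ge1$. For candidates $i'<i$, set $\Delta(i',i)=d_i$.

The margins of a candidate against the fillers form its row. With $\rho$ defined at $\lambda=L$, choose the rows as follows.

- If $\rho=\gamma$, every row is $(0,g_3,g_5,\dots,g_{2m-1})$.
- If $\rho<\gamma$, the rows are drawn independently from $Q$.

A base matrix has no $\varepsilon$-CW, and all its entries lie in $[\frac14,\frac34]$.

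To *promote* candidate $i$, replace its row by a good row and reverse the signs of its gaps against all $i'<i$. Its gaps against candidates then dominate $(\Delta_2,\Delta_4,\dots)$, and its gaps against fillers dominate $(\Delta_1,\Delta_3,\dots)$. So $i$ dominates $\boldsymbol\Delta$, and it is the only $\varepsilon$-CW.

Stop the algorithm after $T$ comparisons. Let $\tau_i$ count the comparisons of $i$ with fillers and with candidates $i'<i$, so that $\sum_i\tau_i\le T$. Let $\pi_i$ be the probability of returning $i$ under the base law, and let $\mathbb E$ denote expectation under that law. We claim that
$$\pi_i\le\tfrac1{200}\quad\Longrightarrow\quad\mathbb E\tau_i\ge\frac{cL}{\max(d_i,\rho)^2}.\tag{16}$$

**Case $\rho=\gamma$.** Promote $i$ with the row $(g_1,g_3,\dots,g_{2m-1})$. Only pairs counted by $\tau_i$ change, each by at most $2\max(d_i,\gamma)$. The event that $i$ is not returned has probability at least $0.995$ before the promotion, and at most $\delta$ after it. By (6),
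$$24\max(d_i,\gamma)^2\,\mathbb E\tau_i\ge0.995L-\ln2\ge L/2.$$

**Case $\rho<\gamma$.** Here $\rho^2=L/V$. Put $t=200\,\mathbb E\tau_i$ and define a test for an unknown row. Use that row for candidate $i$, draw the other rows from $Q$, and simulate the algorithm. Accept if it returns $i$ or is about to make $\tau_i$ exceed $t$. Otherwise reject.

This test uses at most $t$ samples. By Markov's inequality, it accepts under $Q$ with probability at most $\pi_i+\frac1{200}\le0.01$. If it accepts every good row with probability at least $0.99$, then $t\ge cV$ by Lem. C.1.

Otherwise, some good row is rejected with probability above $0.01$. Keep this row and reverse the signs of the gaps of $i$ against all $i'<i$. Now $i$ is promoted, so rejection has probability at most $\delta$. Applying (6) to the stopped simulation, and using $L\ge8$,
$$24d_i^2\,t\ge0.01\,(L-\ln(100e))\ge L/400.$$
In either case $t\ge c\min(V,L/d_i^2)$, which proves (16).

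**Summation.** The quantity $L/\max(d_i,\rho)^2$ is non-increasing in $i$. It is at least $\kappa_{2i}(L)$ and $\kappa_{2i+1}(L)$ whenever these are defined. A sound algorithm has $\pi_i\le\delta<\frac1{200}$ for all $i$, so summing (16) gives $T\ge\frac c2\mathcal T(L)$. For an arbitrary algorithm, fewer than $200$ indices have $\pi_i>\frac1{200}$. Omitting the $200$ largest terms gives $T\ge\frac c2\sum_{k\ge400}\kappa_k(L)$. $\blacksquare$

## D PROOF OF PROPOSITION 5.1

Take candidates $1,\dots,N$, with $\Delta(i,i')=\varepsilon/2$ for $i<i'$. Arrange the other $K-N\ge3$ arms as the fillers of App. C. In the base matrix $P_0$, every candidate has margin $0$ against one fixed filler $f$, and gap $\frac14$ against the other fillers.

Let $\Gamma:=4NK/\varepsilon^2$ and $\gamma_i:=\sqrt{i/\Gamma}$. Obtain $P_i$ from $P_0$ by raising $g(i,f)$ to $\gamma_i$. Then $i$ is the unique $\varepsilon$-CW of $P_i$, and $N_i(2\varepsilon)=N$.

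**The complexity of each instance.** All other margins of $i$ are at least $\varepsilon/2$, and $4K/\varepsilon^2\le\gamma_i^{-2}$. Hence $H\le2\gamma_i^{-2}$. The profile takes at most four values, so $V\le(1+\ln4)H\le5\gamma_i^{-2}$. Since $L\ge8$, it follows that $\rho=\gamma_i$. Exactly $i$ gaps are negative, and the others are at least $\varepsilon/2$. Therefore
$$\mathcal T_i(L)\le L\,\big(i\gamma_i^{-2}+4K/\varepsilon^2\big)\le2L\Gamma.$$

**The cost of solving all of them.** Run the algorithm on $P_0$ for at most $T$ comparisons. All candidates but at most one are returned with probability at most $\frac12$. For each such $i$, apply (6) to $P_0$, $P_i$ and the event that $i$ is not returned. This gives
$$6\gamma_i^2\,\mathbb E_{P_0}n_{if}\ge L/2-\ln2\ge L/3.$$
Summing over these candidates,
$$T\ge\frac{L\Gamma}{18}\sum_{i=2}^N\frac1i\ \ge\ c\,\ln N\,\max_i\mathcal T_i(L).\qquad\blacksquare$$
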